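# Competitive Exclusion in Networked Multi-Virus Spread with a Shared Resource: Exact Criteria and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked multi-virus model with a shared resource, a benign virus is known to displace a malignant one if it is stronger along every edge. We determine how far this condition can be weakened if exclusion is to survive changes in the exposure of the nodes. For two viruses on strongly connected networks with $n$ nodes, we provide i) a necessary and sufficient spectral condition for global exclusion under all constant exposures; and ii) a necessary and sufficient graph condition, which is coNP-complete to check, for this to be achievable by healing the malignant virus faster. We then admit any number of further viruses and time-varying exposure. Suppose that the two viruses spread by contact and have uniform healing rates, and that $\kappa\ge1$ bounds the ratio of healing rates needed under constant exposure. We show that any ratio above $n(\kappa+\sqrt\kappa)$ eradicates the malignant virus exponentially fast, and that any ratio below $n\kappa$ can fail. Finally, still with uniform healing rates, let the malignant virus spread only through the resource, and the benign one only by contact, including contact within every node. Then the worst-case loss is exactly a factor $n/2$, and there is no loss on reciprocal contact networks.

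## I. Introduction

The oral polio vaccine is a live virus that can pass from vaccinated people to their contacts. Vaccines designed to spread in this way have been proposed as a means of eradicating disease [1]. Whether they succeed is a question of *competitive exclusion*: when does a benign virus drive out a malignant one that competes for the same hosts?

Janson, Gracy, Paré, Sandberg and Johansson [2] studied this question for the susceptible-infected-water-susceptible (SIWS) model, in which viruses spread both over a contact network and through a shared resource. They showed that two viruses have no coexisting equilibrium if the infection rates of virus 1, divided by its healing rates, dominate those of virus 2 entrywise [2, Theorem 6]. This yields a "virus as vaccine" strategy [2, Theorem 8]. If every edge of virus 2 is also an edge of virus 1, and the two are shed into the resource alike, then suitable healing rates for virus 2 leave the endemic equilibrium of virus 1 as the only locally stable one.

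Much has since been learned about the model without a resource. The bi-virus system is monotone, which gives sufficient conditions for almost global exclusion [3], although the winner can depend on the initial state [4]. Feedback on the healing rates can turn exclusion into coexistence [5]. With three viruses monotonicity is lost, and the known dominance conditions rule out certain equilibria without describing trajectories [6]. Earlier, resource allocation for locally stable exclusion was studied in [7].

The entrywise condition of [2] is unaffected when the exposure of each node is rescaled, as happens under distancing or conventional vaccination. This matters because a transmissible vaccine cannot be recalled when behavior changes or a new strain arrives. We therefore ask for the weakest conditions that retain such robustness.

Two other lines of work are close to ours. Delmas, Dronnier and Zitt [8] studied the reproduction number of one virus as a function of the susceptibility profile, including its convexity and the transformations that preserve it. We compare two such functions and draw dynamical conclusions. For positive linear systems, switching is known to destabilize [9] or stabilize [10] when no constant mixture does. We quantify this effect for two systems driven by the same signal.

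### Paper Contributions

(i) We characterize global exclusion of one virus by another under all constant exposures; see Theorem 1. Under a mild condition, a third virus can take the place of the exposure profile; see Proposition 1.

(ii) We find the exact replacement for the edge-inclusion hypothesis of [2, Theorem 8], and show that it is coNP-complete to check; see Theorem 2.

(iii) Our main result gives healing rates that ensure global eradication on directed weighted networks, for any number of viruses and any time-varying exposure; see Theorem 3. For contact-borne viruses with uniform healing rates and $\kappa\ge1$, the bound is within a factor $1+\kappa^{-1/2}$ of the best possible; see Theorem 4.

(iv) For a waterborne malignant virus and a contact-borne benign one, with uniform healing rates, we determine the worst case exactly; see Theorem 5.

### Paper Outline

Sections II and III present the model and the preliminaries. Sections IV and V treat constant exposure, and Sections VI and VII treat time-varying exposure. Section VIII gives an example, and Section IX concludes. The proofs are in the Appendix.

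### Notations

For vectors and matrices, $a\ge b$ and $a\gg b$ denote weak and strict inequality in every entry. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the maximum norm, and $\mathcal S$ for the set of positive diagonal matrices. The graph of a nonnegative matrix $N$ has an edge $j\to i$ when $N_{ij}>0$. Cycles are simple, and a loop counts as a cycle. We call $N$ *reciprocal* if $\Pi N$ is symmetric for some $\Pi\in\mathcal S$. Superscripts on model variables index viruses. The letter $C$ denotes constants that do not depend on time.

## II. Problem Formulation

### A. The multi-virus SIWS model with exposure

There are $n\ge2$ population nodes and $m\ge2$ viruses. Let $p_i^k$ be the fraction of node $i$ infected by virus $k$, and $z^k$ the level of virus $k$ in the resource. The dynamics are

$$
\begin{aligned}
\dot p^k&=-D^kp^k+\operatorname{diag}(s(t))\,(B^kp^k+b^kz^k),\\
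\dot z^k&=\delta_w^k(c^kp^k-z^k),\qquad s_i(t)=u_i(t)\Big(1-\sum_l p_i^l(t)\Big).
\end{aligned}\tag{1}
$$

Here $D^k=\operatorname{diag}(\delta_i^k)$ holds the healing rates, $B^k=(\beta_{ij}^k)$ the contact rates, the column $b^k$ the resource-to-node rates, and the row $c^k$ the node-to-resource rates. The *exposure profile* $u(t)\ge\mathbf0$ is bounded, piecewise continuous and common to all viruses. A *constant profile* is a constant $u\gg\mathbf0$, for which we write $U=\operatorname{diag}(u)$. The model of [2] is the case $u\equiv\mathbf1$.

With $y^k=(p^k,z^k)$, system (1) reads $\dot y^k=(-D_w^k+\operatorname{diag}(s,1)B_w^k)y^k$, where

$$
B_w^k=\begin{bmatrix}B^k&b^k\\ \delta_w^kc^k&0\end{bmatrix},\qquad D_w^k=\begin{bmatrix}D^k&0\\0&\delta_w^k\end{bmatrix}.
$$

The next-generation matrix of virus $k$ is $K^k=(D^k)^{-1}(B^k+b^kc^k)$.

Virus $k$ is *present* if $y^k(0)\gg\mathbf0$, and *eradicated* if $y^k(t)\to\mathbf0$. Virus 1 is benign and virus 2 is malignant. We say that virus 1 *excludes* virus 2 if virus 2 is eradicated from every initial state in which virus 1 is present.

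For nonnegative matrices $A,M$ with $A$ irreducible, define

$$
\kappa^*(A,M)=\sup_{S\in\mathcal S}\frac{\rho(SM)}{\rho(SA)}\in[0,\infty].\tag{2}
$$

### B. Problem Statements

(i) For $m=2$, when does virus 1 exclude virus 2 under every constant profile?

(ii) On which networks can this be achieved by raising the healing rates of virus 2?

(iii) How much more healing is needed if other viruses circulate and the profile varies in time?

(iv) How does the answer change if virus 2 spreads only through the resource?

### C. Positivity assumptions

**Assumption 1.** For all $k$, we have $D^k\in\mathcal S$, $\delta_w^k>0$, $B^k,b^k,c^k\ge0$ and $c^k\mathbf1=1$. The matrices $K^1$ and $K^2$ are irreducible. Initial states satisfy $y^k(0)\ge\mathbf0$ and $\sum_kp^k(0)\le\mathbf1$.

The last two inequalities are preserved in time, and $z^k(t)\le\max\{1,z^k(0)\}$. Since $\dot y^k\ge-D_w^ky^k$, a present virus stays positive. The susceptible fraction $\psi_i=1-\sum_lp_i^l$ satisfies $\dot\psi_i\ge(\min_l\delta_i^l)(1-\psi_i)-C\psi_i$, so $\liminf\psi_i>0$. Under a constant profile, irreducibility makes virus 1 or 2 positive immediately after any nonzero seeding.

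## III. Preliminaries

**Lemma 1** ([11, Chapter 8]). On nonnegative matrices, $\rho$ is continuous and nondecreasing in the entries, and an eigenvalue with a positive eigenvector equals $\rho$. An irreducible nonnegative matrix $N$ has positive left and right eigenvectors for $\rho(N)$, called Perron vectors. Consequently, for nonzero $x\ge\mathbf0$, $Nx\ge x$ implies $\rho(N)\ge1$, and $Nx\le x$ implies $\rho(N)\le1$.

**Lemma 2** (comparison principle; see [12]). Let $N(t)$ be bounded and piecewise continuous, with nonnegative off-diagonal entries. If $\dot x\le N(t)x$, $\dot v\ge N(t)v$ and $x(0)\le v(0)$, then $x(t)\le v(t)$ for all $t\ge0$.

The next lemma applies the fluctuation method of [13]. Let $\overline p^k$ and $\underline p^k$ be the entrywise upper and lower limits of $p^k(t)$.

**Lemma 3.** Under Assumption 1 and a constant profile,

$$
\overline p^k\le U\Big(I-\operatorname{diag}\big(\overline p^k+\textstyle\sum_{l\ne k}\underline p^l\big)\Big)K^k\overline p^k,\qquad
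\underline p^k\ge U\Big(I-\operatorname{diag}\big(\underline p^k+\textstyle\sum_{l\ne k}\overline p^l\big)\Big)K^k\underline p^k.
$$

**Lemma 4.** Let Assumption 1 hold, and let virus $k$ be present with $K^k$ irreducible. Let $\Sigma\in\mathcal S$ satisfy $\rho(\Sigma K^k)>1$. Suppose that there are $T,\epsilon>0$ such that $s_i(t)\ge\Sigma_{ii}$ whenever $t\ge T$ and $p_i^k(t)\le\epsilon$. Then $\underline p^k\gg\mathbf0$.

*Proofs:* See Appendix. □

## IV. Exclusion under Constant Exposure

**Theorem 1.** Consider (1) under Assumption 1 with $m=2$. The following are equivalent:

(a) virus 1 excludes virus 2 under every constant profile;

(b) $\rho(SK^2)<\rho(SK^1)$ for all $S\in\mathcal S$.

If $\Pi K^1$ and $\Pi K^2$ are both symmetric for some $\Pi\in\mathcal S$, then these are also equivalent to:

(c) $x^T\Pi(K^1-K^2)x>0$ for all $x\gg\mathbf0$.

*Proof:* See Appendix. □

Theorem 1 answers question (i). The hypothesis of [2, Theorem 6] gives $K^1\ge K^2$ and $K^1\ne K^2$, and hence (b). Condition (b) is much weaker. For instance, it holds for $K^2=\frac12(K^1)^T$, in which case the two viruses need not share any edge. Condition (c) is a form of copositivity.

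Applying Theorem 1 to $K^2/\theta$ gives the exact healing threshold.

**Corollary 1.** In the setting of Theorem 1, multiply $D^2$ by $\theta>0$. Then (a) holds if $\theta>\kappa^*(K^1,K^2)$, and fails if $\theta<\kappa^*(K^1,K^2)$. Under the symmetry assumption for (c),

$$
\kappa^*(K^1,K^2)=\sup_{x\gg\mathbf0}\frac{x^T\Pi K^2x}{x^T\Pi K^1x}.\tag{3}
$$

This threshold also matters when exposure never changes, because an unfavorable profile can be produced by another virus.

**Proposition 1.** Let Assumption 1 hold with $u\equiv\mathbf1$. Suppose that $K^1_{ii}\ge1$ for all $i$, and that $\kappa^*(K^1,K^2)>1$. Then there is a third virus such that, for $m=3$, virus 2 is not eradicated from any initial state in which viruses 2 and 3 are present.

*Proof:* See Appendix. □

## V. Networks on Which a Virus Can Serve as a Vaccine

By Corollary 1, question (ii) asks when $\kappa^*$ is finite. We say that $A$ *covers the cycles of* $M$ if the vertex set of every cycle of $M$ can be partitioned into vertex sets of cycles of $A$.

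**Theorem 2.** Let $A$ and $M$ be irreducible nonnegative $n\times n$ matrices. Then $\kappa^*(A,M)<\infty$ if, and only if, $A$ covers the cycles of $M$. Deciding this property is coNP-complete, even for matrices with entries in $\{0,1\}$.

*Proof:* See Appendix. □

Edge inclusion, as assumed in [2, Theorem 8], is the case in which each cycle covers itself. Unless P = NP, no efficiently checkable hypothesis can replace it and be both necessary and sufficient.

**Remark 1.** Symmetry does not make the threshold easy to compute. Let $G$ be a connected undirected graph with adjacency matrix $A_G$ and independence number $\alpha(G)$. Let $K^1=I+A_G$, and let virus 2 be purely waterborne with $K^2=\mathbf1\mathbf1^T$. The Motzkin–Straus theorem [14] states that the minimum of $x^T(I+A_G)x$ over the unit simplex is $1/\alpha(G)$; see also [15]. By (3), the threshold is therefore $\alpha(G)$. For every $\epsilon>0$, approximating $\alpha(G)$ within a factor $n^{1-\epsilon}$ is NP-hard [16]. Connectedness is no restriction, since adding a vertex adjacent to all others preserves $\alpha(G)$.

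## VI. Further Viruses and Time-Varying Exposure

Other viruses and the profile act on viruses 1 and 2 only through the common signal $s(t)$. We make no assumption on the long-run behavior of this signal. The following lemma turns any trajectory of the benign virus into an upper bound for the malignant one.

**Lemma 5.** Let $A,M$ be nonnegative $d\times d$ matrices, with $A$ irreducible, and let $\max\{1,\kappa^*(A,M)\}\le\kappa<\infty$. There is a smooth map $v:(0,\infty)^d\to(0,\infty)^d$, homogeneous of degree $d(\kappa+\sqrt\kappa)$, such that for all $i,k$,

$$
\frac{\partial v_i}{\partial x_k}\ge0,\qquad (Ax)_i\,\frac{\partial v_i}{\partial x_i}\ge(Mv)_i.\tag{4}
$$

**Theorem 3.** Consider (1) under Assumption 1 in either of the following settings:

(a) $b^1=b^2=\mathbf0$. Put $A=B^1$, $M=B^2$, $d=n$, $\overline\delta^1=\max_i\delta_i^1$ and $\underline\delta^2=\min_i\delta_i^2$.

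(b) $B_w^1$ is irreducible. Put $A=B_w^1$, $M=B_w^2$ and $d=n+1$, and include $\delta_w^1$ and $\delta_w^2$ in the maximum and minimum above, respectively.

Let $\max\{1,\kappa^*(A,M)\}\le\kappa<\infty$, and suppose that

$$
\gamma:=\underline\delta^2-d(\kappa+\sqrt\kappa)\,\overline\delta^1>0.\tag{5}
$$

Then virus 1 excludes virus 2 for every $m\ge2$, all parameters of the other viruses, and every profile. Whenever virus 1 is present, $\|p^2(t)\|\le Ce^{-\gamma t}$, where $C$ depends neither on the profile nor on the other viruses.

*Proofs:* See Appendix. □

For contact-borne viruses with uniform healing rates $\delta^1,\delta^2$, constant profiles require only $\delta^2/\delta^1>\kappa^*(B^1,B^2)$. The next result shows that the additional factor $n$ in (5) cannot be removed. It uses a *rotating profile*: time is cut into slots of length $h$, the nodes take turns in the cyclic order $1,\dots,n$, and $u_i=1$ during the slots of node $i$ while $u_i=0$ otherwise.

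**Theorem 4.** Let $n\ge2$, $\kappa\ge1$ and $0<\delta^2<n\kappa$. There is a system (1) with $m=2$, $b^1=b^2=\mathbf0$, $D^1=I$, $D^2=\delta^2I$, and symmetric positive $B^1,B^2$ satisfying $\kappa^*(B^1,B^2)\le\kappa$, with the following property. Under a rotating profile, virus 1 is always eradicated, and virus 2 is never eradicated if it is present.

*Proof:* See Appendix. □

Theorems 3 and 4 answer question (iii): for contact-borne viruses with uniform healing rates, the worst-case ratio $\delta^2/\delta^1$ lies between $n\kappa$ and $n(\kappa+\sqrt\kappa)$. These bounds differ by a factor of at most 2, which tends to 1 as $\kappa\to\infty$. Combining Corollary 1 with Theorems 2 and 3 also gives the following.

**Corollary 2.** Let Assumption 1 hold with $b^1=b^2=\mathbf0$. There exist healing rates $D^2$ for which virus 1 excludes virus 2, for all other viruses and all profiles, if, and only if, $B^1$ covers the cycles of $B^2$.

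**Remark 2 (Epidemiological Interpretation).** Further strains and changing behavior do not alter *whether* a contact-borne vaccine can be made to work. They can, however, multiply the required treatment by the number of nodes. In Theorem 4 the malignant virus follows the open node from slot to slot, whereas the benign virus is too localized to do so.

## VII. A Waterborne Malignant Virus

**Assumption 2.** We have $D^1=\delta^1I$, $D^2=\delta^2I$, $b^1=\mathbf0$, $B^2=0$, and $\beta_{ii}^1>0$ for all $i$.

The strategy of [2, Theorem 8] does not apply here, since virus 1 does not infect through the resource. Put $w_i=b_i^2c_i^2$, which is positive because $K^2$ is irreducible. Define

$$
\kappa_w=\kappa^*(B^1,b^2c^2)=\sup_{\sigma\gg\mathbf0}\frac{w^T\sigma}{\rho(\operatorname{diag}(\sigma)B^1)}\le\sum_i\frac{w_i}{\beta^1_{ii}}.
$$

By Corollary 1, exclusion fails under some constant profile if $\delta^2<\kappa_w\delta^1$.

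**Theorem 5.** Consider (1) under Assumptions 1 and 2, with any $\delta_w^2>0$. In each of the following cases, virus 1 excludes virus 2 exponentially fast, for all other viruses and all profiles:

(a) $\delta^2>\frac n2\,\kappa_w\delta^1$;

(b) $B^1$ is reciprocal and $\delta^2>\kappa_w\delta^1$.

The factor $n/2$ is optimal. For all $n\ge2$ and $0<\delta^2<n/2$, there is such a system with $m=2$ and $\kappa_w=\delta^1=1$ in which, under a rotating profile, virus 2 is never eradicated if it is present.

*Proof:* See Appendix. □

Theorem 5 answers question (iv). If $B^1$ is reciprocal and $\beta_{ii}^1\ge\delta^1$ for all $i$, then Proposition 1 shows that $\kappa_w\delta^1$ is also the exact threshold in the time-invariant model of [2], once a third virus is admitted.

## VIII. An Example

Place $n=15$ districts on a ring. Let $\beta^1_{ij}=1$ if $i=j$ or the districts are adjacent, let $\beta_{ij}^1=0$ otherwise, and take $\delta^1=1$ and $b^1=\mathbf0$. Let virus 2 be purely waterborne, with $b_i^2=15$ and $c_i^2=1/15$. By Remark 1, $\kappa_w=7$.

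Without the benign virus, eradication requires a uniform healing rate $\delta^2\ge15$. At the endemic equilibrium of virus 1, a third of each district is susceptible, so virus 2 cannot invade that equilibrium once $\delta^2>5$. For $5<\delta^2<7$, however, a suitable third virus prevents its eradication, by Proposition 1. For $\delta^2>7$, Theorem 5 guarantees eradication whatever else circulates and however exposure varies.

## IX. Conclusions

We determined how far the exclusion condition and the virus-as-vaccine strategy of [2] can be improved while remaining valid for all exposures. Entrywise dominance can be weakened to spectral dominance, and edge inclusion to a covering condition on cycles. Under constant exposure, neither can be weakened further. For uniform healing rates, the additional worst-case cost of time variation is of order $n$.

Two questions remain open. The first is to close the gap between $n\kappa$ and $n(\kappa+\sqrt\kappa)$. The second is whether further viruses alone can force a loss of order $n$, since our examples for that loss use periodic exposure.

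## Appendix

### Proof of Lemma 3

The equation for $z^k$ gives $c^k\underline p^k\le\liminf z^k\le\limsup z^k\le c^k\overline p^k$. For a bounded $C^1$ function $f$, there are times $t_r\to\infty$ with $f(t_r)\to\limsup f$ and $\dot f(t_r)\to0$, and likewise for $\liminf f$ [13]. Apply this to $f=p_i^k$. Along these times,

$$
\delta_i^kp_i^k=u_i\Big(1-\sum_lp_i^l\Big)(B^kp^k+b^kz^k)_i+o(1).
$$

Both bracketed factors are nonnegative. Bounding each by the appropriate upper or lower limits proves the two inequalities. □

### Proof of Lemma 4

Let $r=\rho(\Sigma K^k)>1$, let $\xi\gg\mathbf0$ be a right Perron vector, and put $\zeta=r^{-1/2}c^k\xi$. Scale $\xi$ so that $\xi\le\epsilon\mathbf1$ and $(\xi,\zeta)\ll y^k(T)$.

Suppose that $y^k\gg(\xi,\zeta)$ first fails at some time $t>T$. If $p_i^k(t)=\xi_i$, then

$$
\dot p_i^k\ge-\delta_i^k\xi_i+\Sigma_{ii}(B^k\xi+b^k\zeta)_i\ge\delta_i^k\xi_i(r^{1/2}-1)>0.
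$$

If $z^k(t)=\zeta$, then $\dot z^k\ge\delta_w^k(c^k\xi-\zeta)>0$. Neither is possible at a first contact from above. Hence $\underline p^k\ge\xi$. □

### Proof of Theorem 1

*Part 1 – (b) implies (a).* For later use, we allow further viruses, provided that they all tend to zero. Let virus 1 be present, and put $\Sigma=U(I-\operatorname{diag}(\underline p^1+\overline p^2))$. Since $\underline p_i^1+\overline p_i^2\le1-\liminf\psi_i<1$, we have $\Sigma\in\mathcal S$. Lemma 3 gives

$$
\overline p^2\le\Sigma K^2\overline p^2,\qquad\underline p^1\ge\Sigma K^1\underline p^1.
$$

Assume that $\overline p^2\ne\mathbf0$. Then $\rho(\Sigma K^2)\ge1$, so $\rho(\Sigma K^1)>1$ by (b). Lemma 1 then forces $\underline p^1=\mathbf0$.

Choose $\epsilon>0$ such that $\Sigma'=\Sigma-2\epsilon U\in\mathcal S$ and $\rho(\Sigma'K^1)>1$. For large $t$, $p_i^1\le\epsilon$ implies $s_i\ge\Sigma'_{ii}$. Lemma 4 gives $\underline p^1\gg\mathbf0$, a contradiction. Thus $p^2\to\mathbf0$, and then $z^2\to0$.

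*Part 2 – (a) implies (b).* Suppose that $\rho(SK^2)\ge\rho(SK^1)$ for some $S\in\mathcal S$.

If equality holds, scale $S$ so that both radii equal 1. Take right Perron vectors $\xi^k$ of $SK^k$ with $\xi^1+\xi^2\ll\mathbf1$. For $u_i=S_{ii}/(1-\xi_i^1-\xi_i^2)$, the state $y^k=(\xi^k,c^k\xi^k)$, $k=1,2$, is an equilibrium in which both viruses are present.

If the inequality is strict, choose a multiple $U$ of $S$ with $\rho(UK^1)<1<\rho(UK^2)$. Lemmas 3 and 1 give $\overline p^1=\mathbf0$. Lemma 4, with $\Sigma=(1-2\epsilon)U$ and small $\epsilon$, gives $\underline p^2\gg\mathbf0$ whenever virus 2 is present. In both cases (a) fails.

*Part 3 – (b) is equivalent to (c).* The matrix $SK^k$ is self-adjoint for the inner product defined by $\Pi S^{-1}$. Hence

$$
\rho(SK^k)=\max_{x\ne\mathbf0}\frac{x^T\Pi K^kx}{x^T\Pi S^{-1}x},
$$

with the maximum attained at the right Perron vector. Evaluating both quotients at the Perron vector of $SK^2$ shows that (c) implies (b).

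Conversely, given $x\gg\mathbf0$, take $S_{ii}=x_i/(K^1x)_i$. Then $\rho(SK^1)=1$ and $S^{-1}x=K^1x$. So (b) gives $x^T\Pi K^2x/x^T\Pi K^1x\le\rho(SK^2)<1$. □

### Proof of Proposition 1

Choose $S=\operatorname{diag}(\sigma)\in\mathcal S$ with $r:=\rho(SK^1)<1<\rho(SK^2)$. Then $\sigma_i\le r/K^1_{ii}<1$. Choose $\Delta\in\mathcal S$ that maps a right Perron vector of $SK^1$ to $\mathbf1-\sigma$. Define virus 3 by $D^3=I$, $b^3=\mathbf0$ and $B^3=r^{-1}\Delta K^1\Delta^{-1}$, with any admissible $c^3,\delta_w^3$. Then

$$
SK^3(\mathbf1-\sigma)=\mathbf1-\sigma,\qquad\rho(S'K^3)=\rho(S'K^1)/r\quad\text{for all }S'\in\mathcal S.
$$

Assume that viruses 2 and 3 are present and that $y^2\to\mathbf0$. Part 1 of the preceding proof, applied to viruses 3 and 1, gives $y^1\to\mathbf0$.

Let $\theta=\max_i\overline p_i^3/(1-\sigma_i)$, attained at $i$. If $\theta>1$, then $1-\overline p_i^3<\sigma_i$, and Lemma 3 gives

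$$
\overline p_i^3\le(1-\overline p_i^3)\,\theta\,\frac{1-\sigma_i}{\sigma_i}<\overline p_i^3,
$$

which is impossible. Therefore $\liminf s\ge\sigma$. Lemma 4 now gives $\underline p^2\gg\mathbf0$, a contradiction. □

### Proof of Theorem 2

Let $\mu(N)$ be the largest geometric mean of the entries of $N\ge0$ along a cycle, or zero if there is no cycle. We use the standard bounds $\mu(N)\le\rho(N)\le n\mu(N)$. The first follows from monotonicity. The second holds because every walk splits into cycles and a path with fewer than $n$ edges.

*Part 1 – Sufficiency.* Let $S=\operatorname{diag}(\sigma)$. If the vertex set of a cycle of $M$ is partitioned into cycles of $A$, the geometric mean of $\sigma$ over that set is at most its geometric mean over one of the parts. Hence $\mu(SM)\le C\mu(SA)$, where $C$ is the largest entry of $M$ divided by the smallest positive entry of $A$. Thus $\kappa^*\le nC$.

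*Part 2 – Necessity.* A partition of a vertex set $V$ into cycles of $A$ is the same as a permutation of $V$ along edges of $A$. Suppose that the vertex set $V$ of some cycle of $M$ has none. By Hall's theorem, some $W\subseteq V$ has a set $W'$ of out-neighbors in $V$ with $|W'|<|W|$.

For $t\ge1$, put $\sigma_i=t^{1_W(i)-1_{W'}(i)}$ on $V$, and $\sigma_i=0$ elsewhere. Every cycle of $A$ inside $V$ has at least as many vertices in $W'$ as in $W$. Thus $\mu(SA)$ stays bounded as $t\to\infty$, whereas $\mu(SM)$ is at least a positive multiple of $t^{1/n}$. By continuity, a finite $\kappa^*$ would give $\rho(SM)\le\kappa^*\rho(SA)$ for these nonnegative $S$ too. Hence $\kappa^*=\infty$.

*Part 3 – Complexity.* An uncovered cycle can be verified by bipartite matching, so the problem is in coNP. For hardness, we adapt the forbidden-pairs reduction of [17]. Take a 3-CNF formula in which every variable occurs with both signs; satisfiability of such formulas is NP-complete. Use one vertex for each occurrence of a literal, and one further vertex $o$.

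The graph of $M$ has edges from $o$ to each occurrence in the first clause, from each occurrence in a clause to each occurrence in the next, and from each occurrence in the last clause to $o$.

The graph of $A$ has a loop at each occurrence. It also has edges from $o$ to each positive occurrence, from each positive occurrence to each negative occurrence of the same variable, and from each negative occurrence to $o$.

Both graphs are strongly connected. A cycle of $M$ consists of $o$ and one occurrence from each clause. Because of the loops, it is covered exactly when $o$ lies on a cycle of $A$ within it, that is, when it contains two contradictory literals. Hence $A$ covers the cycles of $M$ if, and only if, the formula is unsatisfiable. □

### Proof of Lemma 5

For $x\gg\mathbf0$, put $X=Ax\gg\mathbf0$ and $\sigma_i=x_i/X_i$. Since $\operatorname{diag}(\sigma)Ax=x$, we have $\rho(\operatorname{diag}(\sigma)A)=1$. Hence

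$$
\rho(R)\le1,\qquad R:=\kappa^{-1}\operatorname{diag}(\sigma)M.\tag{6}
$$

*Part 1 – A sum over walks.* Let $\omega=(i_1,\dots,i_L)$, $L\ge1$, be a sequence of indices, and let $N_j=N_j(\omega)$ count its entries equal to $j$. Write $(\kappa)_N=\kappa(\kappa+1)\cdots(\kappa+N-1)$, with $(\kappa)_0=1$. Define

$$
W(\omega)=\prod_{l=2}^LM_{i_li_{l-1}}\prod_{j=1}^d\frac{\sigma_j^{N_j}}{(\kappa)_{N_j}},\qquad g_i=\sum_{\omega\to i}W(\omega),
$$

where $\omega\to i$ means $i_L=i$. We have $\prod_j(\kappa)_{N_j}\ge\prod_jN_j!\ge L!/d^L$. So $g_i$ is an everywhere convergent power series in $\sigma$, and $g_i\ge\sigma_i/\kappa>0$.

Appending $i$ to a walk that ends at $j$ multiplies its weight by $M_{ij}\sigma_i/(\kappa-1+N_i)$, where $N_i$ refers to the longer walk. Therefore

$$
\sum_{\omega\to i}(\kappa-1+N_i)W(\omega)\ge\sigma_i(Mg)_i.\tag{7}
$$

*Part 2 – Each node is visited few times on average.* We claim that, for all $i,j$,

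$$
\sum_{\omega\to i}N_jW(\omega)\le(1+\sqrt\kappa)\,g_i.\tag{8}
$$

An *excursion* is a closed walk of positive length from $j$ that meets $j$ only at its ends. Let $f(t)$ be the sum over excursions of the product of the entries of $tR$ along them. For $0<t<1$, (6) gives $\sum_{r\ge0}f(t)^r=\sum_{L\ge0}t^L(R^L)_{jj}<\infty$. Hence $f(t)<1$, and so $f(1)\le1$.

Let $W_N$ be the total weight of the walks ending at $i$ that visit $j$ exactly $N$ times. Take such a walk with $N+1\ge2$ visits, and delete the entries after its first visit to $j$, up to and including its second. The result ends at $i$ and visits $j$ exactly $N$ times. Together with the deleted excursion, it determines the original walk.

In the denominator of $W$, the deleted visit to $j$ accounts for a factor $\kappa+N$, and every other deleted entry accounts for a factor of at least $\kappa$. Thus

$$
W_{N+1}\le\frac{\kappa}{\kappa+N}\,f(1)\,W_N\le\frac{\kappa}{\kappa+N}\,W_N,\qquad N\ge1.
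$$

Multiplying by $N(\kappa+N)$ and summing gives

$$
\sum_{N\ge0}N(\kappa+N)W_{N+1}\le\kappa\sum_{N\ge0}(N+1)W_{N+1}.
$$

All these sums are finite, so $\sum_{N\ge0}N^2W_{N+1}\le\kappa g_i$. By the Cauchy–Schwarz inequality, $\sum_{N\ge0}NW_{N+1}\le\sqrt\kappa\,g_i$. Adding $\sum_{N\ge0}W_{N+1}\le g_i$ proves (8).

*Part 3 – The map $v$.* Define

$$
v_i=\phi\,g_i,\qquad\phi=\prod_{j=1}^dx_j^{\kappa-1}X_j^{1+\sqrt\kappa}.
$$

Since $\sigma$ is homogeneous of degree zero in $x$, the map $v$ has degree $d(\kappa+\sqrt\kappa)$. With $P_{jk}=A_{jk}x_k/X_j\ge0$, termwise differentiation gives

$$
x_k\frac{\partial v_i}{\partial x_k}=\phi\sum_{\omega\to i}(\kappa-1+N_k)W(\omega)+\phi\sum_jP_{jk}\sum_{\omega\to i}(1+\sqrt\kappa-N_j)W(\omega).
$$

The first term is nonnegative because $\kappa\ge1$, and the second is nonnegative by (8). For $k=i$, the first term is at least $\sigma_i(Mv)_i$ by (7). Dividing by $\sigma_i=x_i/X_i$ yields (4). □

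### Proof of Theorem 3

In setting (b), put $\hat y^k=y^k$ and $S(t)=\operatorname{diag}(s(t),1)$. In setting (a), put $\hat y^k=p^k$ and $S(t)=\operatorname{diag}(s(t))$. In both cases $s(t)$ is taken from the given solution of (1), in which virus 1 is present.

Let $x$ solve $\dot x=S(t)Ax$ with $x(0)=\hat y^1(0)\gg\mathbf0$. The function $e^{\overline\delta^1t}\hat y^1$ is a supersolution of this equation, and $\hat y^1$ is bounded. By Lemma 2, $\|x(t)\|\le Ce^{\overline\delta^1t}$.

Since $\dot x\ge\mathbf0$, (4) gives

$$
\frac{d}{dt}v_i(x)\ge\frac{\partial v_i}{\partial x_i}\,S_{ii}(Ax)_i\ge S_{ii}(Mv(x))_i.
$$

So $v(x(t))$ is a positive supersolution of $\dot y=S(t)My$, whereas $e^{\underline\delta^2t}\hat y^2$ is a subsolution. Lemma 2, together with the monotonicity and homogeneity of $v$, yields

$$
e^{\underline\delta^2t}\hat y^2(t)\le Cv(x(t))\le C\|x(t)\|^{d(\kappa+\sqrt\kappa)}v(\mathbf1).
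$$

Hence $\|\hat y^2(t)\|\le Ce^{-\gamma t}$. The constants depend only on $A$, $M$, $\kappa$, $y^1(0)$ and $y^2(0)$. In setting (a), $z^2\to0$ follows from $p^2\to\mathbf0$. □

### Proof of Theorem 4

Choose $\eta\in(0,1)$ with $a:=(1-\eta)^3n\kappa>\delta^2$, and put $\lambda=(1-\eta)n$. Let

$$
B^1=\lambda I+\eta'\mathbf1\mathbf1^T,\qquad B^2=\kappa\lambda\Big((1-\eta)I+\frac\eta n\mathbf1\mathbf1^T\Big),
$$

where $\eta'>0$ is chosen below. For $S\in\mathcal S$, row sums give $\rho(SB^2)\le\kappa\lambda\max_iS_{ii}\le\kappa\rho(SB^1)$.

Put $a'=(1-\eta)\eta\kappa\lambda/n$, and fix the slot length $h$ so large that

$$
\frac{a'}{a}(e^{ah}-1)>e^{\delta^2h}.\tag{9}
$$

Virus 1 is bounded above by a solution of $\dot x=(-I+\operatorname{diag}(u)B^1)x$. For $\eta'=0$, the period map of this system is $e^{(\lambda-n)h}I$. Its spectral radius therefore remains below 1 for small $\eta'>0$. For such $\eta'$, virus 1 is eradicated.

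Assume that virus 2 is present and also tends to zero. Then eventually $s\ge(1-\eta)u$. Put $Y=e^{\delta^2t}p^2$. During a slot of node $i$, the coordinate $Y_{i-1}$ is constant, with indices taken modulo $n$, and $\dot Y_i\ge aY_i+a'Y_{i-1}$. At the end of the slot, therefore, $Y_i\ge(a'/a)(e^{ah}-1)Y_{i-1}$.

By (9), the value of $p^2$ at the open node, read at the end of its slot, increases from one slot to the next. This contradicts $p^2\to\mathbf0$. □

### Proof of Theorem 5

We need the following lemma. Its proof applies an inequality of Motzkin–Straus type to nodes grouped by infection level, rather than by time.

**Lemma 6.** Let $A\ge0$ be reciprocal with positive diagonal, and let $w\gg\mathbf0$. Suppose that $w^T\sigma\le\kappa\rho(\operatorname{diag}(\sigma)A)$ for all $\sigma\gg\mathbf0$. If $s(t)\ge\mathbf0$ is bounded and piecewise continuous, $\dot x=\operatorname{diag}(s(t))Ax$ and $x(0)\gg\mathbf0$, then

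$$
\int_0^Tw^Ts\,dt\le\kappa\log\|x(T)\|+C.
$$

*Proof:* After a diagonal similarity, we may assume that $A$ is symmetric. Next replace $A_{ij}$ by $\kappa A_{ij}/\sqrt{w_iw_j}$, $x_i$ by $\sqrt{w_i}\,x_i$, and $s_i$ by $w_is_i/\kappa$. This reduces the claim to $w=\mathbf1$ and $\kappa=1$.

For $\xi\gg\mathbf0$, the hypothesis with $\sigma_i=\xi_i/(A\xi)_i$ gives $\sum_i\xi_i/(A\xi)_i\le1$. By the Cauchy–Schwarz inequality and continuity,

$$
(\mathbf1^T\xi)^2\le\xi^TA\xi\qquad\text{for all }\xi\ge\mathbf0.\tag{10}
$$

Put $X=Ax$, $\ell_i(t)=\log X_i(t)$ and $J=\int_0^T\mathbf1^Ts\,dt$. All levels $\ell_i(t)$ lie in $[\ell_-,\ell_+]$, where $\ell_-=\min_i\ell_i(0)$ and $\ell_+=\max_i\ell_i(T)$. For real $r$, define

$$
\xi_i(r)=\int_0^Ts_i(t)\,e^{\ell_i(t)-r}\,1_{\{\ell_i(t)\le r\}}\,dt,\qquad G(r)=\mathbf1^T\xi(r).
$$

Then $\int G\,dr=J$. Using (10), integrating over $r$, and using the symmetry of $A$, we obtain

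$$
\begin{aligned}
\int G^2\,dr&\le\frac12\sum_{i,j}A_{ij}\int_0^T\!\!\int_0^Ts_i(t)s_j(\tau)e^{-|\ell_i(t)-\ell_j(\tau)|}\,d\tau\,dt\\
&\le\sum_i\int_0^T\frac{s_i(t)}{X_i(t)}\sum_jA_{ij}\int_0^ts_j(\tau)X_j(\tau)\,d\tau\,dt\le J.
\end{aligned}
$$

The last step holds because the inner sum equals $X_i(t)-X_i(0)$.

Now $G$ vanishes below $\ell_-$, and $G(r)=G(\ell_+)e^{\ell_+-r}$ above $\ell_+$. The Cauchy–Schwarz inequality therefore gives

$$
J^2=\Big(\int_{\ell_-}^{\ell_+}G\,dr+G(\ell_+)\Big)^2\le(\ell_+-\ell_-+2)\Big(\int_{\ell_-}^{\ell_+}G^2dr+\tfrac12G(\ell_+)^2\Big).
$$

The last factor equals $\int G^2\,dr\le J$. Thus $J\le\ell_+-\ell_-+2\le\log\|x(T)\|+C$. □

*Part 1 – The benign virus limits the average exposure.* Let virus 1 be present. Put $\Gamma=n/2$ in case (a) and $\Gamma=1$ in case (b). We claim that

$$
\int_0^Tw^Ts\,dt\le\Gamma\kappa_w\delta^1T+C.\tag{11}
$$

In case (b), apply Lemma 6 to $A=B^1$ and $x=e^{\delta^1t}p^1\le e^{\delta^1t}\mathbf1$.

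In case (a), fix a pair $\{i,j\}$, and let $A$ be the corresponding principal submatrix of $B^1$. If one of its off-diagonal entries is zero, set the other to zero too; this changes none of the radii $\rho(SA)$. The matrix $A$ is now reciprocal. Letting the other entries of $\sigma$ tend to zero in the definition of $\kappa_w$ shows that the hypothesis of Lemma 6 holds with $\kappa=\kappa_w$.

By Lemma 2, the solution of the two-node system starting at $(p_i^1(0),p_j^1(0))$ is at most $e^{\delta^1t}\mathbf1$. Hence $\int_0^T(w_is_i+w_js_j)\,dt\le\kappa_w\delta^1T+C$. Summing over the $n(n-1)/2$ pairs and dividing by $n-1$ proves (11).

*Part 2 – Eradication.* Write $Y=c^2p^2$ and $z=z^2$. Then

$$
\dot Y=-\delta^2Y+(w^Ts)z,\qquad\dot z=\delta_w^2(Y-z).\tag{12}
$$

Since $c^2\gg\mathbf0$, either $y^2\equiv\mathbf0$ or $z(t)>0$ for all $t>0$. In the latter case, use the classical Riccati substitution $q=Y/z$. Put $\nu=1+\delta^2/\delta_w^2$ and $V=q+\nu\log z$. From (12),

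$$
\dot V=w^Ts-\delta^2-\delta_w^2(q-1)^2.
$$

By (11), $V(t)\le C-(\delta^2-\Gamma\kappa_w\delta^1)t$ for $t\ge1$. Moreover, $z\le e^{V/\nu}$ and $Y=qz\le\nu e^{V/\nu}$. Therefore $y^2\to\mathbf0$ exponentially fast.

*Part 3 – Optimality of $n/2$.* Choose $\lambda\in(\delta^2,n/2)$, and then $Q>n$ so large that $(Q/n)^{n/\lambda}>Q^2$. Let $A_{ii}=1$, $A_{ij}=Q$ for $j>i$, and $A_{ij}=1/Q$ for $j<i$. Put $\delta^1=1$, $B^1=\lambda A$, $b^2=n\lambda\mathbf1$ and $c^2=\mathbf1^T/n$, so that $w=\lambda\mathbf1$.

We first check that $\kappa_w=1$. For $\sigma\gg\mathbf0$, let $\xi$ be a right Perron vector of $A\operatorname{diag}(\sigma)$. Pairing the terms $(i,j)$ and $(j,i)$, and using $A_{ij}A_{ji}=1$, gives

$$
\rho(A\operatorname{diag}(\sigma))\sum_i\sigma_i=\sum_{i,j}\sigma_i\sigma_jA_{ij}\frac{\xi_j}{\xi_i}\ge\Big(\sum_i\sigma_i\Big)^2.
$$

Thus $\kappa_w\le1$, and letting $\sigma$ tend to a coordinate vector gives equality.

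Use the rotating profile with $e^{\lambda h}=Q/n$, and put $x=e^tp^1$. Suppose that $x\le\theta\mathbf1$ at the start of a period. We show by induction on $i$ that $x_i\le Q^2\theta$ at the end of the slot of node $i$. During that slot only $x_i$ changes, and $\sum_{j\ne i}A_{ij}x_j\le(n-1)Q\theta$. Hence, at its end,

$$
x_i\le e^{\lambda h}\big(1+(n-1)Q\big)\theta\le Q^2\theta.
$$

Each period thus multiplies $\|p^1\|$ by at most $Q^2e^{-nh}<1$, and virus 1 is eradicated.

If virus 2 were present and tended to zero, then $w^Ts\to\lambda$. Fix $\lambda'\in(\delta^2,\lambda)$. By (12), the positive function $Y+\lambda'z/\delta_w^2$ has derivative $(\lambda'-\delta^2)Y+(w^Ts-\lambda')z$, which is eventually positive. This function cannot tend to zero, a contradiction. □
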